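# Counting the negative directions of deep network Hessians by parameter isolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The jamming theory of deep learning assumes that the functional Hessian, the part of the loss Hessian weighted by the residuals, has a non-vanishing fraction of negative eigenvalues. Geiger et al. (2019) predicted that this fraction is $1/2$ for ReLU networks on random data, independently of depth. We study networks with $P$ Gaussian weights, at least two hidden layers, width and input dimension $m$, and $N\gg m$ random samples. For generic residuals, we prove that the functional Hessian has rank $(1-o(1))P$ and a non-vanishing fraction of negative eigenvalues. If the residuals are independent of the weights, the expected fraction tends to $1/2$, including when $N$ is proportional to $P$. The proof uses the null-forgetting constraint of continual learning to count eigenvalues. The same tool gives the exact Hessian ranks of deep linear networks, answering a question of Singh et al. (2021).

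## 1 Introduction and motivation

The Hessian of a training loss is the sum of an *outer-product* term and a *functional* term. If the loss is convex in the output, only the functional term creates negative curvature. For a scalar output, the outer-product term has rank at most $N$, so it can compensate for at most $N$ negative directions.

Geiger et al. (2019) build their account of over-parametrisation on this count. They assume that a fraction $C_0>0$ of the functional Hessian's eigenvalues is negative. They conclude that poor minima lose stability once $P>N/C_0$, up to a correction for the kinks of ReLU. They also argue heuristically that $C_0=1/2$ for ReLU networks on random data. To our knowledge, neither statement about $C_0$ has been proved, even at random weights.

Symmetry of the spectrum is not enough, because most eigenvalues could be zero. This happens in wide linear networks, in networks with one hidden layer, and whenever $N\ll m$. What is missing is a lower bound on the rank.

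We obtain one from an idea in continual learning. Lanzillotta et al. (2023) explain parameter isolation algorithms through the *null-forgetting constraint* $\Delta^\top H\Delta=0$, which these algorithms satisfy on entire subspaces of updates. Such a subspace can be eliminated from the Hessian together with the directions coupled to it, and each coupling contributes one positive and one negative eigenvalue. We show that repeated elimination accounts for almost all parameters of a deep ReLU network.

Section 2 reviews earlier work. Section 3 gives a deterministic rank bound under two assumptions on the activation pattern. Section 4 verifies them for random networks, deduces the value of $C_0$, and treats linear networks. The proofs are in the Appendix.

### 1.1 Preliminaries

We write $n_+,n_-,n_0$ for the numbers of positive, negative and zero eigenvalues of a quadratic form. Except in Section 4.2, the network is
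$$x_i^0=x_i,\qquad x_i^l=\operatorname{ReLU}(W_lx_i^{l-1}),\qquad f(x_i)=W_Lx_i^{L-1},$$
with $W_1,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{1\times m}$. The parameter $\theta$ has dimension $P=(L-1)m^2+m$.

For a loss $\sum_{i\le N}\ell_i(f(x_i))$, the *residuals* are $r_i=\ell_i'(f(x_i))$. The Hessian is $H=H_O+H_F$, where
$$H_O=\sum_i\ell_i''\,\nabla f(x_i)\nabla f(x_i)^\top,\qquad H_F=\sum_i r_i\nabla^2f(x_i).$$
We regard $H_F$ as a function of $(\theta,r)$.

The *gate* $g_i^l\in\{0,1\}^m$ records which neurons of layer $l$ fire on sample $i$. Put $D_i^l=\operatorname{diag}(g_i^l)$, and by convention $g_i^0=x_i$. For almost every $\theta$, the matrix $H_F$ is the Hessian of the polynomial
$$F(\theta)=\sum_i r_iW_LD_i^{L-1}W_{L-1}\cdots D_i^1W_1x_i$$
with the gates held fixed. Its quadratic form on an update $V=(V_1,\dots,V_L)$ is
$$Q(V)=2\sum_i r_i\sum_{k<l}(b_i^l)^\top V_l\,J_i^{l,k}\,V_kx_i^{k-1}.\tag{1}$$
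Here $x_i^l=D_i^lW_lx_i^{l-1}$, $b_i^L=1$ and $b_i^l=D_i^lW_{l+1}^\top b_i^{l+1}$. The middle factor is $J_i^{l,k}=D_i^{l-1}W_{l-1}\cdots W_{k+1}D_i^k$, which means $D_i^k$ when $l=k+1$.

## 2 Related work

**Spectrum of the functional Hessian.** Pennington and Bahri (2017) model the spectrum for one hidden layer under independence assumptions. Jacot et al. (2020) compute its moments for a fixed sample at infinite width, and bound its rank by $2(L-1)mN$. In both settings, the kernel of $H_F$ has dimension $(1-o(1))P$.

**Hessian rank.** Singh et al. (2021) bound the Hessian rank of deep linear networks from above, and Singh et al. (2023) extend this to convolutions. The first paper reports exact formulas and the independence of the layerwise column blocks as empirical findings, and leaves their explanation open. More recently, Kühn and Rosenow (2026) relate near-zero eigenvalues to approximate symmetries. Our results concern exact rank, so they are compatible with a small numerical rank.

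**Parameter isolation and other tools.** Orthogonal Gradient Descent (OGD; Farajtabar et al., 2020) keeps updates orthogonal to the output gradients of old samples. Lanzillotta et al. (2023) connect it to the null-forgetting constraint. They also use the vanishing of the diagonal layer blocks of $H_F$ for ReLU, which appears in Botev et al. (2017). Fixing the gates and proving a generic rank at specially chosen parameters is in the spirit of Soudry and Carmon (2016), who study Jacobians. Bounding a covariance through Hermite expansions and Hadamard powers is standard (e.g. Oymak and Soltanolkotabi, 2020).

## 3 The null-forgetting perspective

Call a subspace $Z$ *null-forgetting* for a quadratic form if the form vanishes on $Z$. On a decomposition $Y\oplus Z$, the form then reads $Q_0(y)+2\langle z,\Phi y\rangle$. The following is the classical inertia formula for such forms (Chabrillac and Crouzeix, 1984).

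**Lemma 1 (Elimination).** *If $Q(y,z)=Q_0(y)+2\langle z,\Phi y\rangle$, then*
$$n_\pm(Q)=\operatorname{rank}\Phi+n_\pm(Q_0|_{\ker\Phi}).$$

By Equation 1, each single layer is null-forgetting for $H_F$. The kernel of $\Phi^\top$ lies in the kernel of $Q$, and a definite subspace meets $Z$ trivially. Hence
$$m^2-n_0(H_F)\le n_\pm(H_F)\le P-m^2.\tag{2}$$
With one hidden layer, the upper bound gives $C_0=0$. We therefore take $L\ge3$ for ReLU networks.

To bound $n_0$, we make two assumptions about a set $I$ of samples and a tolerance $\delta\in(0,1/4)$. Put $h=\lfloor m/2\rfloor$.

**Assumption 1.** For each $0\le l\le L-1$, the vectors $g_i^l$ with $i\in I$ are non-zero, and those of any $2m$ samples span at least $(1-\delta)m$ dimensions.

**Assumption 2.** In each hidden layer, all but at most $\delta m$ neurons fire on at least $4m$ samples of $I$. For all but at most $\delta m$ indices $k\le h$, each of the eight values of $(g^1_{i,k},g^2_{i,2k-1},g^2_{i,2k})$ occurs on at least $4m$ samples of $I$.

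These assumptions exclude networks that are essentially linear or essentially dead. They involve only the inputs and the gates.

**Theorem 1 (Almost full rank).** *Fix the inputs and let $L\ge3$. For Lebesgue-almost every $(\theta,r)$ whose gates satisfy Assumptions 1–2,*
$$\operatorname{rank}H_F\ge(1-4\delta)P-3L|I|.$$

The proof exploits the fact that, with the gates fixed, a generic rank can be bounded below at any weights, even ones that would produce different gates. We choose weights of rank one. Imposing the OGD constraint on each layer then removes all interactions between non-adjacent layers, at a cost of only $O(L|I|)$ dimensions. Lemma 1 eliminates the layers two at a time. If their number is odd, a small perturbation lets the last three pair up half a layer at a time.

## 4 Rank and index of deep networks

### 4.1 Random ReLU networks

Fix $L\ge3$. Let the inputs be independent and uniform on a sphere centred at the origin of $\mathbb R^m$. Let the matrices $W_l$ be independent of each other and of the inputs, each with i.i.d. centred Gaussian entries of any positive variance.

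**Theorem 2 (Validity of the assumptions).** *For each $\delta\in(0,1/4)$ there is an integer $C=C(\delta,L)$ such that, for all large $m$, the first $Cm$ samples satisfy Assumptions 1–2 with probability at least $1-\delta$.*

Together, Theorems 1 and 2 give the main result.

**Theorem 3 (Fraction of negative eigenvalues).** *Let $m\to\infty$ and $N/m\to\infty$. Suppose that, given the inputs, $(\theta,r)$ has a density.*

1. *We have $\operatorname{rank}(H_F)/P\to1$ in probability. With probability tending to one,*
$$\frac{n_\pm(H_F)}{P}\ge\frac1{L-1}-o(1).$$
2. *If, given the inputs, $r$ is independent of $\theta$, then*
$$\frac{\mathbb E\,n_-(H_F)}{P}\longrightarrow\frac12.$$
3. *If in addition the $r_i$ are conditionally independent and symmetric, then for every $t>0$,*
$$\Pr\big(|n_+-n_-|>tP\big)\le2e^{-t^2m^2/(2N)}.$$
*In particular, $n_-(H_F)/P\to1/2$ in probability when $N=o(P)$.*

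Parts 1 and 2 put no upper bound on $N$, so they include the jamming regime $N\asymp P$. Part 1 applies to the actual residuals $f(x_i)-y_i$ of the squared loss with independent continuous labels. For two hidden layers, it already gives convergence to $1/2$ in probability. The bound $\operatorname{rank}H_F\le2(L-1)mN$ shows that order $m$ samples are necessary.

Parts 2 and 3 apply, for example, to the centred model $f(\cdot\,;\theta)-f(\cdot\,;\theta_0)$ at initialisation, with squared loss and independent centred Gaussian labels. There $r=-y$. Since $\operatorname{rank}H_O\le N$, asymptotically half the eigenvalues of the *full* Hessian are then negative whenever $m\ll N\ll P$. Trainable biases initialised at zero add $o(P)$ rows and columns and change none of these limits.

### 4.2 Deep linear networks

Now let $f(x)=W_L\cdots W_1x$, with $L\ge2$ and arbitrary dimensions $m_0,\dots,m_L$. The loss is $\frac12\mathbb E\|f(x)-y\|^2$. As in Singh et al. (2021), restrict the inputs to their span, so that $\mathbb E\,xx^\top\succ0$. Put
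$$q=\min_{0\le l\le L}m_l,\qquad M=\sum_{l=1}^{L-1}m_l,\qquad\Omega=\mathbb E\,(f(x)-y)x^\top,\qquad s=\operatorname{rank}\Omega.$$

**Theorem 4 (Exact ranks).** *For every data distribution with finite second moments and almost all weights, $s\ge q$ and*
$$\operatorname{rank}H_F=2qM+2qs-Lq^2,\qquad\operatorname{rank}H=2qM+q(m_0+m_L)-Lq^2.$$
*Moreover, the column spaces of the $L$ layerwise column blocks of $H_F$ are linearly independent.*

These are the three statements that Singh et al. (2021) observed numerically for linear networks. With a scalar output and equal widths, the rank is $O(Lm)$ however many samples there are. Theorem 3 shows that ReLU gates raise it to $(1-o(1))(L-1)m^2$.

## 5 Conclusion

Null-forgetting subspaces determine the Hessian rank of deep linear networks exactly, and the rank of the functional Hessian of random deep ReLU networks up to $o(P)$. This proves the prediction $C_0=1/2$ in expectation, at every fixed depth of two or more hidden layers, when the residuals are independent of the weights.

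Two limitations remain. For three or more hidden layers and $N\asymp P$, we determine the mean fraction and a positive lower bound, but we do not prove concentration. Also, Geiger et al. apply their hypothesis at the end of training. Theorem 1 covers almost every point of any activation region that satisfies its assumptions, but trained minima may lie in the exceptional null set.

## Appendix: Omitted proofs

### A.1 Lemma 1

Split $Y=\ker\Phi\oplus Y_1$ and write $y=y_0+y_1$. Choose coordinates in which $\langle z,\Phi y\rangle=\langle z_1,y_1\rangle$, where $z_1$ and $y_1$ have dimension $\operatorname{rank}\Phi$. For some linear map $\Gamma$,
$$Q_0(y)=Q_0(y_0)+2\langle\Gamma y,y_1\rangle.$$
The invertible substitution $z_1'=z_1+\Gamma y$ gives $Q=Q_0(y_0)+2\langle z_1',y_1\rangle$. The last term has $\operatorname{rank}\Phi$ eigenvalues of each sign. ∎

### A.2 Theorem 1

Restricting a quadratic form to a subspace of codimension $c$ cannot increase its rank, and lowers it by at most $2c$. We also use the following form of Edmonds' matroid intersection theorem (Lovász, 1989). For finitely many pairs of vectors $u_i,v_i$,
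$$\max_r\operatorname{rank}\sum_i r_iu_iv_i^\top=\min_S\Big[\dim\operatorname{span}\{u_i:i\in S\}+\dim\operatorname{span}\{v_i:i\notin S\}\Big].\tag{3}$$

**Step 1: choosing the weights.** For fixed gates, the entries of $\nabla^2F$ are polynomials in $(\theta,r)$. Its rank therefore equals its maximum outside a null set. There are finitely many gate patterns. So it suffices, for each pattern satisfying the assumptions, to exhibit one $(\theta,r)$ at which the form (1) has the stated rank. This $\theta$ need not generate the pattern.

Set $r_i=0$ outside $I$. Choose $w$ with $w^\top x_i\ne0$ for all $i\in I$, and put
$$W_1=\mathbf 1w^\top,\qquad W_2=\mathbf 1\mathbf 1^\top+\varepsilon E,\qquad W_l=\mathbf 1\mathbf 1^\top\ \ (3\le l<L),\qquad W_L=\mathbf 1^\top.$$
If $L-1$ is even, take $E=0$. Otherwise let $Ee_k=e_{2k-1}+e_{2k}$ for $k\le h$, and $Ee_k=0$ for $k>h$.

At $\varepsilon=0$, both $x_i^l$ and $b_i^l$ are non-zero multiples of $g_i^l$, for $i\in I$ and $1\le l<L$.

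**Step 2: imposing the OGD constraint.** Set $V_L=0$. For $i\in I$ and $k<L$, require
$$(g_i^k)^\top V_kx_i^{k-1}=0,\qquad(g_i^2)^\top ED_i^1V_1x_i=0.\tag{4}$$
These are at most $L|I|$ linear conditions. At $\varepsilon=0$, the first says that $V_k$ is orthogonal to the gradient of the $i$-th gated output with respect to $W_k$.

Consider a term of (1) with $l\ge k+2$. If $k\ge2$, it contains the factor $W_{k+1}D_i^kV_kx_i^{k-1}$, which is zero. If $k=1$, this factor equals $\varepsilon ED_i^1V_1x_i$, and for $l\ge4$ it is annihilated by $W_3D_i^2$. Thus, on the subspace (4), $Q$ agrees with
$$Q^\flat(V)=2\sum_{l=1}^{L-2}\sum_{k=1}^mV_{l+1}[:,k]^\top M_k^l\,V_l[k,:]^\top+2\varepsilon\sum_i r_i(b_i^3)^\top V_3D_i^2ED_i^1V_1x_i,$$
where
$$M_k^l=\sum_i r_i\,g^l_{i,k}\,b_i^{l+1}(x_i^{l-1})^\top.$$
Regard $Q^\flat$ as a form on all of $(V_1,\dots,V_{L-1})$. Then
$$\operatorname{rank}Q\ge\operatorname{rank}Q^\flat-2L|I|.\tag{5}$$

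**Step 3: eliminating pairs of layers.** Let $V_j$ be the highest remaining layer, with $j\ne3$. It occurs only in its pairing with $V_{j-1}$, which has rank $\sum_k\operatorname{rank}M_k^{j-1}$. The kernel of this pairing contains $\{V_{j-1}=0\}$. By Lemma 1, the rank of the current form is at least
$$2\sum_k\operatorname{rank}M_k^{j-1}$$
plus the rank of its restriction to $V_j=V_{j-1}=0$.

Repeat this step. If $L-1$ is even, all layers are eliminated. Otherwise $V_1,V_2,V_3$ remain.

**Step 4: the remaining three layers.** For $k>h$, row $k$ of $V_1$ pairs only with column $k$ of $V_2$, because $Ee_k=0$. Eliminate these rows and columns by Lemma 1. This contributes $2\sum_{k>h}\operatorname{rank}M_k^1$.

In what remains, substitute $(V_1,\varepsilon V_2,\varepsilon^{-1}V_3)$ for $(V_1,V_2,V_3)$. The rank is unchanged, and as $\varepsilon\to0$ the form converges to
$$2\sum_i r_i(b_i^3)^\top V_3D_i^2\big(V_2x_i^1+ED_i^1V_1x_i\big).\tag{6}$$
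From here on, $x_i^l$, $b_i^l$ and $M_k^l$ are evaluated at $\varepsilon=0$. Rank is lower semicontinuous, so the resulting lower bounds also hold for small $\varepsilon>0$.

If $m$ is odd, discard the last column of $V_3$. Then (6) is a direct sum of $h$ bilinear pairings. The $k$-th pairs columns $2k-1$ and $2k$ of $V_3$ with three vectors: the first $h$ entries of row $2k-1$ of $V_2$, those of row $2k$, and row $k$ of $V_1$. Call its matrix $\Theta_k$, of size $2m\times(2h+m)$. The form (6) then has rank $2\sum_k\operatorname{rank}\Theta_k$.

**Step 5: choosing the residuals.** A generic $r$ supported on $I$ maximises the ranks of all $M_k^l$ and $\Theta_k$ simultaneously. We can therefore bound each maximum separately.

Suppose that neuron $k$ of layer $l$ fires on at least $4m$ samples. Every partition of these samples has a part of size at least $2m$. Equation 3 and Assumption 1 give
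$$\operatorname{rank}M_k^l\ge(1-\delta)m.$$

Now let $k\le h$ be an index that is not exceptional in the second half of Assumption 2. Keep only the samples with $(g^2_{i,2k-1},g^2_{i,2k})$ equal to $(1,0)$ or $(0,1)$, and call these two sets *sides*. Each side consists of two *classes* of at least $4m$ samples, according to the value of $g^1_{i,k}$.

Write $\bar x_i^1$ for the first $h$ entries of $x_i^1$. A sample contributes $r_iu_iv_i^\top$ to $\Theta_k$, where on the two sides respectively
$$u_i=(b_i^3,0),\quad v_i=(\bar x_i^1,0,g^1_{i,k}x_i)\qquad\text{and}\qquad u_i=(0,b_i^3),\quad v_i=(0,\bar x_i^1,g^1_{i,k}x_i).$$
Given $S$, call a side *heavy* if $S$ contains at least $2m$ samples from one of its classes. If a side is not heavy, the complement of $S$ contains at least $2m$ samples from each of its classes. There are three cases.

- If both sides are heavy, the $u_i$ with $i\in S$ span at least $2(1-\delta)m$ dimensions.
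- If exactly one side is heavy, these $u_i$ span at least $(1-\delta)m$ dimensions. So do the last components of the $v_i$ with $i\notin S$.
- If neither side is heavy, the $v_i$ with $i\notin S$ and $g^1_{i,k}=0$ span at least $2(h-\delta m)$ dimensions and have last component zero. Those with $g^1_{i,k}=1$ add at least $(1-\delta)m$ dimensions.

Equation 3 gives $\operatorname{rank}\Theta_k\ge(2-3\delta)m-1$.

**Step 6: counting.** Since $|I|\ge4m$, the theorem is vacuous for $m<12$, so assume $m\ge12$. Each pair of layers in Step 3 contributes at least $2(1-\delta)^2m^2$. The three layers in Step 4 contribute at least
$$2(m-h-\delta m)(1-\delta)m+2(h-\delta m)\big((2-3\delta)m-1\big)\ge(3-10\delta)m^2-3m.$$
Therefore
$$\operatorname{rank}Q^\flat\ge(1-4\delta)(L-1)m^2-3m\ge(1-4\delta)P-|I|.$$
Equation 5 completes the proof. ∎

### A.3 Theorem 2

We first show that the firing pattern of one random neuron stays away from any fixed subspace of at most half the dimension.

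**Lemma 2.** *For $\rho\in[0,1)$ and $\eta>0$ there is $c=c(\rho,\eta)\in(0,1)$ such that the following holds for each fixed $C$ and all large $m$. Let $u_1,\dots,u_n\in\mathbb R^m$ be unit vectors, with $2m\le n\le Cm$ and*
$$|\langle u_i,u_j\rangle-\rho|\le m^{-1/3}\qquad(i\ne j).$$
*Let $w$ be a standard Gaussian vector and $\gamma_i=\mathbf 1\{w^\top u_i>0\}$. Then every subspace $U\subseteq\mathbb R^n$ of dimension at most $m$ satisfies*
$$\Pr\big(\operatorname{dist}(\gamma,U)^2<cn\big)\le\eta.$$

*Proof.* If $\rho>0$, let $e$ be the unit vector along $\sum_iu_i$. If $\rho=0$, let $e=0$. In both cases $t_i=\langle u_i,e\rangle=\sqrt\rho+O(m^{-1/3})$. Write
$$u_i=t_ie+\sqrt{1-t_i^2}\,v_i.$$
The $v_i$ are unit vectors orthogonal to $e$, and their Gram matrix $R$ has off-diagonal entries $O(m^{-1/3})$. With $R^{\circ k}$ denoting the entrywise power, this gives
$$\|R\|_{\rm op}=O(nm^{-1/3}),\qquad\|R^{\circ k}-\mathrm{Id}\|_F=O(nm^{-2/3})=o(\sqrt n)\quad(k=2,3).$$

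Condition on $w^\top e$. Then $\gamma_i=\mathbf 1\{z_i>\tau_i\}$, where $z\sim\mathcal N(0,R)$ and $\tau_i=-t_i\,w^\top e/\sqrt{1-t_i^2}$. Outside an event of probability $\eta/2$, all $|\tau_i|$ are at most a constant $B=B(\rho,\eta)$. Assume this holds.

Let $\Pi$ be the projector onto $U^\perp$, so that $\operatorname{tr}\Pi\ge n/2$ and $\|\Pi\|_F\le\sqrt n$. The Hermite expansion gives
$$\mathbb E\,\gamma\gamma^\top=\sum_{k\ge0}\operatorname{diag}(a_k(\tau_i))\,R^{\circ k}\,\operatorname{diag}(a_k(\tau_i)),$$
where every summand is positive semidefinite and $|a_k|\le1$. With $\varphi$ the standard Gaussian density,
$$a_2(\tau)=\tau\varphi(\tau)/\sqrt2,\qquad a_3(\tau)=(\tau^2-1)\varphi(\tau)/\sqrt6.$$
These have no common zero, so $a_2^2+a_3^2\ge c_0>0$ on $[-B,B]$. Keeping only these two summands yields
$$\mathbb E\|\Pi\gamma\|^2\ge c_0n/2-o(n).$$

To bound the variance, put $\psi_i=\min\{1,(z_i-\tau_i)_+/\lambda\}$. Then $\mathbb E\|\gamma-\psi\|^2\le\lambda n$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\|\Pi\psi\|\le\|R\|_{\rm op}/\lambda^2$. Taking $\lambda=m^{-1/9}$ shows that $\operatorname{Var}\|\Pi\gamma\|=o(n)$.

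By Chebyshev's inequality, $\|\Pi\gamma\|^2\ge c_0n/4$ with conditional probability $1-o(1)$, uniformly in the $u_i$ and $U$. Take $c=c_0/4$, which does not depend on $C$. ∎

*Proof of Theorem 2.* Define $\rho_0=0$ and $\rho_{l+1}=\kappa(\rho_l)$, where
$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$
All $\rho_l$ lie in $[0,1)$. Put $\eta=\delta^2/(2(L+6))$, $c=\min_{l<L}c(\rho_l,\eta)$ and $C=\lceil4/c^3\rceil$. Let $I$ be the first $Cm$ samples.

*Angles.* With probability $1-o(1)$, for every $l<L$, the vectors $x_i^l$ with $i\in I$ are non-zero and their pairwise cosines are within $m^{-1/3}$ of $\rho_l$. This is standard (Daniely et al., 2016), and we recall the argument. At $l=0$ it is concentration on the sphere. Given one layer, each suitably normalised inner product in the next is an average of $m$ independent sub-exponential variables, with mean $\kappa$ of the previous cosine. Bernstein's inequality and a union bound give an error $O(\sqrt{\log m/m})$ per layer, and $\kappa$ is 1-Lipschitz.

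When we expose a layer below, we condition on the earlier layers and assume these estimates for them.

*Assumption 1.* For $l=0$ it holds almost surely. For $l\ge1$, fix $2m$ samples and expose the neurons of layer $l$ one at a time. Choose $\eta'>0$ with $(\eta')^\delta\le2^{-C-2}$. By Lemma 2, for large $m$, each new firing pattern lies in the span of the previous ones with conditional probability at most $\eta'$.

The rank is therefore below $(1-\delta)m$ with probability at most $2^m(\eta')^{\delta m}$. A union bound over at most $2^{Cm}$ sets of samples leaves a failure probability of at most $2^{-m}$ per layer.

*Assumption 2.* If a neuron fires on $n_1$ of $n$ samples, the squared distance of its pattern from $\operatorname{span}(\mathbf 1)$ is $n_1(n-n_1)/n$. By Lemma 2, a fresh neuron therefore splits any given set of at least $2m$ samples of $I$ into two parts of relative size at least $c$, except with probability $\eta$.

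One such split shows that a neuron fires on at least $4m$ samples. For the triple with index $k$, expose $W_1$ and then the two neurons of layer 2. Seven splits produce eight classes, each of size at least $c^3Cm\ge4m$.

The expected total number of exceptional neurons and triples is at most $(L+6)\eta m$. By Markov's inequality, it exceeds $\delta m$ with probability at most $\delta/2$. All other failure probabilities are $o(1)$. ∎

### A.4 Theorem 3

*Part 1.* Fix $\delta$. Eventually $N\ge C(\delta,L)m$. The density assumption ensures that $(\theta,r)$ almost surely avoids the null set of Theorem 1. By Theorem 2, with probability at least $1-\delta$,
$$n_0(H_F)\le4\delta P+3LCm.$$
Since $\delta$ is arbitrary, $n_0/P\to0$ in probability. Equation 2 gives the bound on $n_\pm$.

*Part 2.* Let $\mathcal R$ be the reflection $W_L\mapsto-W_L$. It preserves the gates and the conditional law of $(\theta,r)$. From $F(\mathcal R\theta)=-F(\theta)$ we get
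$$\mathcal R\,H_F(\mathcal R\theta,r)\,\mathcal R=-H_F(\theta,r).$$
Hence $\mathbb En_-=\mathbb En_+=\frac12(P-\mathbb En_0)$. Part 1 and boundedness give $\mathbb En_0=o(P)$.

*Part 3.* Condition on the inputs and the weights. By symmetry of $r$, the difference $n_+-n_-$ has mean zero.

Grouping the terms of (1) by $l$ writes the contribution of one sample as a sum of $(L-1)m$ products of two linear forms. That contribution therefore has at most $(L-1)m$ eigenvalues of either sign. By Weyl's inequalities, changing one $r_i$ changes $n_+-n_-$ by at most $2(L-1)m$. McDiarmid's inequality and $P\ge(L-1)m^2$ give the stated bound. ∎

### A.5 Theorem 4

The matrices $\Omega$, $H$, $H_F$ and the column blocks of $H_F$ are polynomial in $\theta$, so each has its maximal rank almost everywhere. It suffices to prove the claims on a non-empty open set of weights.

A linear change of $W_1$ makes $\mathbb E\,xx^\top$ the identity. Replacing $(\theta,y)$ by $(t\theta,t^Ly)$ only rescales the matrices above. We may therefore assume that $\mathbb E\,yx^\top$ is arbitrarily small, and work near the base point $W_l=\mathrm{Id}_q\oplus0$.

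**Adapted coordinates.** For $0\le l\le L$, put
$$G_l=W_l\cdots W_1\Omega^\top W_L\cdots W_{l+1}.$$
This matrix factors through the narrowest layer and is close to $\mathrm{Id}_q\oplus0$. So it has rank $q$, and $\mathbb R^{m_l}=\operatorname{im}G_l\oplus\ker G_l$.

The relations $W_lG_{l-1}=G_lW_l$ and $\Omega^\top G_L=G_0\Omega^\top$ show that all the maps respect these splittings. We can therefore choose bases close to the standard ones in which
$$W_l=\mathrm{Id}_q\oplus T_l,\qquad\Omega^\top=\Lambda\oplus\Psi,\qquad V_l=\begin{pmatrix}A_l&B_l\\C_l&Z_l\end{pmatrix}.$$
Here $\Lambda$ is close to the identity, and $T_l$ and $\Psi$ are small. In particular, $s=q+\operatorname{rank}\Psi\ge q$.

**The functional Hessian.** Its quadratic form is
$$2\sum_{k<l}\operatorname{tr}(\Omega^\top W_L\cdots V_l\cdots V_k\cdots W_1).$$
A term involving a block $Z_l$ passes through every $\ker G_j$. It vanishes, because that space is zero at the narrowest layer. What remains is
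$$2\sum_{k<l}\operatorname{tr}(\Lambda A_lA_k)+2\sum_l\operatorname{tr}\big(B_l\Phi_l(C)\big),$$
where
$$\Phi_l(C)=\sum_{k<l}T_{l-1}\cdots T_{k+1}C_k\Lambda+\sum_{k>l}T_{l-1}\cdots T_1\Psi T_L\cdots T_{k+1}C_k.$$

At $\Lambda=\mathrm{Id}_q$, the kernel of the first sum is defined by $\sum_{k\ne l}A_k=0$ for all $l$, which forces $A=0$. That sum therefore has rank $Lq^2$ nearby.

The $B$-blocks form a null-forgetting subspace. The map $\Phi$ depends on $C$ only through $(\Psi C_L,C_1,\dots,C_{L-1})$, and as a function of this tuple it is close to the identity. Hence $\operatorname{rank}\Phi=q(M+s-Lq)$. Lemma 1 gives
$$\operatorname{rank}H_F=Lq^2+2q(M+s-Lq)=2qM+2qs-Lq^2.$$

The subspace defined by
$$A=0,\qquad C_1=\dots=C_{L-1}=0,\qquad\Psi C_L=0,\qquad B_2=\dots=B_L=0,\qquad B_1\Psi=0$$
lies in $\ker H_F$ and has codimension $\operatorname{rank}H_F$, so it is the whole kernel. Each of its equations involves a single layer. The kernel is thus the direct sum of its intersections with the layers, which is equivalent to independence of the column blocks.

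**The full Hessian.** The blocks $Z_l$ do not change $W_L\cdots W_1$ to first order, so they also lie in $\ker H_O$. Therefore
$$\operatorname{rank}H\le\sum_{l=1}^L\big[m_lm_{l-1}-(m_l-q)(m_{l-1}-q)\big]=2qM+q(m_0+m_L)-Lq^2.$$
At the base point, with $\mathbb E\,yx^\top=0$, the quadratic form of $H$ is
$$\Big\|\sum_lA_l\Big\|_F^2+2\sum_{k<l}\operatorname{tr}(A_lA_k)+\|B_1\|_F^2+\|C_L\|_F^2+2\sum_{l<L}\operatorname{tr}(B_{l+1}C_l).$$
It is non-degenerate in $(B,C)$. The symmetric and antisymmetric parts of the $A_l$ decouple. On the symmetric parts the form is $2\|\sum_lA_l\|_F^2-\sum_l\|A_l\|_F^2$, with eigenvalues $2L-1$ and $-1$. On the antisymmetric parts it is $\sum_l\|A_l\|_F^2$.

The upper bound is thus attained at the base point. By lower semicontinuity of rank, it is attained on a neighbourhood. ∎
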